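\documentclass[twocolumn,pre,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}

\begin{document}
\title{Emergence and Failure of Detailed Balance in One-Dimensional\\ Evolutionary Games with Rare Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adami and Hintze suggested that even cyclic evolutionary games recover detailed balance when populations are large and mutations are rare. We examine this for $N$ players on a ring who imitate their neighbors by the Fermi rule, comparing the payoffs of their mutual encounter, and who mutate at rate $\mu\to0$, with $N\ge1/\mu$. For Rock-Paper-Scissors with equal winning margins we prove that, at every fixed positive strength of selection, the rescaled stationary process converges to the exactly solvable polynuclear growth model, read modulo three. The limit has the equal-time statistics of a Potts chain and Kardar-Parisi-Zhang fluctuations in time, and it obeys detailed balance if time reversal exchanges two strategies. Among three-strategy games without ties, detailed balance up to relabeling emerges on the scale of the domains exactly when one strategy is unbeaten or the three margins of the cycle are equal. For any number of strategies, it fails in every game without ties that has neither an unbeaten strategy nor a cycle of equal margins.
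\end{abstract}

\maketitle

A population of interacting players resembles a system of spins, and it is tempting to compute its long-run behavior from a partition function. For potential games this can be done, because suitable update rules satisfy detailed balance~\cite{Blume,SzaboBorsos}. Cyclic games such as Rock-Paper-Scissors (RPS) have no potential, and their strategies replace one another forever. Adami and Hintze~\cite{AH}, who developed Hamiltonians for games on a chain, nevertheless suggested that detailed balance can always be reached in the limit of large systems and low mutation rates, so that cyclic games could be solved as well. They appealed to the notion of detailed balance for driven systems~\cite{GH}, in which time reversal may also transform the state, and left the question open.

Earlier work on RPS in one dimension describes it through its domain walls~\cite{FKB}. The rigorous results that we know of concern the game without mutation~\cite{BG,FL}. Closest to our subject is the work of Winkler, Reichenbach, and Frey~\cite{WRF}, who added mutation to the model in which the winner of an encounter always prevails, and obtained the stationary domain size from physical arguments and simulations. The square-root law for the wall density in that case, and the idea that an equilibrium process governs the low-mutation regime, should be credited to them. Surface growth has also been used to describe the accumulation of beneficial mutations in space~\cite{MH,OK}.

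Here we give the suggestion of Ref.~\cite{AH} a precise form for imitation on a ring, and decide it for all three-strategy games without ties and for generic games with more strategies. The main step is to determine the full space-time limit of symmetric RPS. It is easy to guess that walls become straight lines. The difficulty is that the resulting dynamics conserves a charge, and so has a whole family of stationary states. The game violates this conservation law through events that disappear in the limit, yet these events alone decide which state is chosen. We control them by coupling the game to a conservative process and accounting for the discrepancies that each event creates.

We introduce the model with the simple case of an unbeaten strategy. We then solve symmetric RPS, and finally show that unequal margins destroy detailed balance. The technical estimates are proved in Methods.

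\subsection{Games with an unbeaten strategy}
Each site $x$ of a ring of size $N$ holds a strategy $s_x\in\{0,\dots,q-1\}$, and $E_{ij}$ is the payoff of $i$ against $j$. A player using $j$ meets each neighbor at rate one and, if that neighbor uses $i$, adopts $i$ with probability
\begin{equation}
p_{ij}=\frac1{1+e^{-\beta(E_{ij}-E_{ji})}},\qquad 0<\beta<\infty .
\end{equation}
Each player also mutates to each other strategy at rate $\mu$. We say that $i$ \emph{beats} $j$ if the \emph{margin} $E_{ij}-E_{ji}$ is positive, and we assume that distinct strategies never tie. The process is run in its unique stationary state. All limits are $\mu\to0$ with $N\ge1/\mu$, at fixed $E$ and $\beta$.

A \emph{wall} is an edge with $i$ on its left and $j\ne i$ on its right. It performs a random walk with velocity $v_{ij}=p_{ij}-p_{ji}$. Two walls that meet \emph{annihilate} if the outer strategies agree, and otherwise \emph{merge} into one. A wall dies when it meets another or when an adjacent site mutates. The walls left by such an event count as newly born.

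Measure length and time in units of $\mu^{-1/2}$. Mutations then have intensity of order one, strategies spread at speed at most $1+o(1)$, and over bounded times walls stay within $o(1)$ of straight lines, their \emph{rays}. A mutation adds at most two walls and a collision removes at least one, so walls are born and die at rate $O(1)$ per unit length and time.

Let $\mathcal S(I,t)$ be the set of strategies present in the rescaled interval $I$ at time $t$. We say that \emph{detailed balance emerges} if there is a permutation $\Theta$ of the strategies such that, for any finitely many bounded intervals $I_j$ and times $t_j$, the total variation distance between the laws of
\begin{equation}
\big(\mathcal S(I_j,t_j)\big)_j\quad\text{and}\quad\big(\Theta\mathcal S(I_j,-t_j)\big)_j
\label{db}
\end{equation}
tends to zero.

\begin{proposition}\label{winner}
If $i_*$ beats all other strategies, then $\Pb(\mathcal S(I,t)=\{i_*\})\to1$, so detailed balance emerges.
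\end{proposition}
\begin{proof}
Every wall that bounds an $i_*$-domain adds $i_*$-players at a net rate of at least $\min_{j\ne i_*}v_{i_*j}>0$. Mutation removes them at rate $O(\mu)$ per site. Such walls therefore have density $O(\mu)$ per edge, and a bounded rescaled interval contains one with probability $o(1)$.

Suppose $[-1,1]$ is free of $i_*$ at time $0$. With probability bounded below, the only mutation in $[-1,1]\times[0,\frac14]$ is to $i_*$, lies in $[-\frac14,\frac14]$, and survives, since both of its walls drift outward. At time $\frac14$ the interval then contains a wall of the kind just excluded. Hence $[-1,1]$ is free of $i_*$ with probability $o(1)$.
\end{proof}

\subsection{Rock-Paper-Scissors in one dimension}
Let $q=3$, and let $i+1$ beat $i$ (mod 3) by the same margin for all $i$. Write $p=p_{i+1,i}\in(\frac12,1]$, where we also allow $\beta=\infty$, and set
\begin{equation}
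v=2p-1,\qquad \eps=\sqrt{\mu/(2p)} .
\end{equation}
In this section and in Methods the units of length and time are $1/\eps$ and $1/(v\eps)$. The edge $(x,x+1)$ carries the \emph{charge} $s_x-s_{x+1}$, reduced mod 3 to $\{0,\pm1\}$. A $\pm$ wall has velocity $\pm1$. Opposite walls annihilate, while the mergers $++\to-$ and $--\to+$ change the total charge by $\mp3$.

In the polynuclear growth (PNG) model, $\pm$ walls move at exactly these velocities and annihilate on contact. New pairs nucleate at the points of a Poisson process of intensity two. The height $h(x,t)$ drops by one from left to right across a $+$ wall, rises by one across a $-$ wall, and grows by one whenever a wall passes. We use the following facts~\cite{PS,CG}. For $u\in\mathbb R$, let $\nu_u$ be the law of independent Poisson processes of $\pm$ walls with densities given by
\begin{equation}
\rho_+\rho_-=1,\qquad \rho_+-\rho_-=u .
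\end{equation}
Each $\nu_u$ is stationary. In that state the $\mp$ walls cross any fixed line of velocity $\pm1$ as a Poisson process of rate $2\rho_\mp$.

\begin{theorem}\label{main}
Let $p\in(\frac12,1]$ be fixed, $\mu\to0$, and $N\ge1/\mu$.

(a) The rescaled stationary game converges to
\begin{equation}
s(x,t)=s_0+h(x,t)-h(0,0)\pmod 3,
\end{equation}
where $h$ is the PNG model in the state $\nu_0$ and $s_0$ is uniform and independent of $h$. That is, in any bounded window they can be coupled so that, with probability tending to one, their walls match and stay within $o(1)$ of each other, once mutants of lifetime $o(1)$ are discarded.

(b) Two neighbors differ with probability $(1+o(1))\sqrt{2\mu/p}$. Mergers occur at rate $(1+o(1))\,2\sqrt{2v}\,(\mu/2p)^{5/4}$ per site and unscaled time.

(c) Detailed balance emerges with $\Theta i=-i$, but not with the identity.
\end{theorem}

At a fixed time the limit is a Markov process in $x$ that jumps to each other strategy at rate one. This is the continuum limit of the Potts chain with weight $e^{-H}$, where
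\begin{equation}
H=\frac12\log\frac{2p}{\mu}\,\sum_x\mathbf 1\{s_x\ne s_{x+1}\}.
\label{potts}
\end{equation}
Correlations at different times follow from the law of $h(x,t)-h(0,0)$, which is known in terms of Toeplitz determinants~\cite{BR,PS}. In particular, after $\mu\to0$, the net number of steps that a player takes around the cycle in time $t$ is $2t+t^{1/3}\chi_t$, where $\chi_t$ converges to the Baik-Rains distribution as $t\to\infty$. This is the stationary Kardar-Parisi-Zhang law.

We now prove the theorem. Put
\[
\delta=\sqrt{\eps/v},\qquad L=\log^{40}(1/\delta),\qquad r=\delta L .
\]
The displacement of a wall in time $t$ has variance $\delta^2t$. The notation $\Ot$ hides powers of $L$. Probabilities smaller than every power of $\delta$ are \emph{negligible} and will be ignored. The \emph{rate} of a type of event is its expected number per unit length and time. Let $\rho$ be the density of walls and $V$ the rate of mergers. We do not yet know that $\rho$ is bounded, so we measure errors against
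\begin{equation}
\Lambda=\delta(1+\rho)+V .
\end{equation}

\emph{Paths and seeds.} Construct the game from Poisson arrows between ordered pairs of neighbors. Along a neutral arrow (unscaled rate $1-p$) the target copies the source. Along a selective arrow (unscaled rate $v$) it copies only if the source beats it. A \emph{right path} moves on the edges, stepping along every neutral arrow and every rightward selective arrow that crosses its edge. Left paths are the mirror image, as in Ref.~\cite{SS}. A $+$ wall follows a right path, and a $-$ wall follows a left path.

A mutation $i\to i+1$ is \emph{forward}. Inside a domain it creates a $-$ wall on its left and a $+$ wall on its right, which we call twins. It is a \emph{seed} if the corresponding left and right paths do not meet within time $\eps L$. Their gap is a biased walk, so this has probability $v/p$, and a later meeting is negligible. Forward mutations have intensity $2p/v$. Hence the seeds converge to a Poisson process of intensity two.

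\emph{A conservative process.} Let $\zeta$ be the following bricklayers' process~\cite{Balazs} of integer charges on the edges. Set $f(z)=z$ for $z\ge1$ and $f(z)=\eps^2/(1-z)$ for $z\le0$. Adjacent charges $(a,b)$ change with the unscaled rates
\begin{align*}
(a,b)\to(a-1,b+1):&\quad p\,[f(a)+f(-b)],\\
(a,b)\to(a+1,b-1):&\quad (1-p)[f(-a)+f(b)].
\end{align*}
Regard a charge $z$ as $|z|$ walls. They walk independently, and opposite walls annihilate in pairs, but like walls pass through each other. The terms $f(z)$ with $z\le0$ are mutations.

Fix $|k|\le1$ and take the product measure with marginal $\phi$ given by $\phi(z)/\phi(z-1)=\eps\rho_+(k)/f(z)$. Since $f(z)f(1-z)=\eps^2$, the flow into $(a,b)$ by the first move, divided by the weight of $(a,b)$, equals
\begin{equation}
p\,\frac{[f(a+1)+f(1-b)]f(b)}{f(a+1)}=p\,[f(b)+f(-a)].
\label{rev}
\end{equation}
Summed around the ring, this equals the outflow, and the second move is symmetric. So the measure is stationary, and it converges to $\nu_k$. Equation~(\ref{rev}) also shows that for $k=0$ reversing time is the same as reversing all charges.

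We couple $\zeta$ to the game by obtaining its mutations as a thinning of those of the game. A forward mutation between edges that are empty in both processes occurs in both, and creates two \emph{shared} walls. A shared wall follows the arrows in both processes until one of its copies dies. Other walls of $\zeta$ use independent clocks. Two opposite shared walls that meet annihilate each other in both processes. Time averages of this countable Markov chain are tight, so it has a stationary, rotation-invariant law with the given marginals. We work under this law.

Call a mutation \emph{faulty} if a wall of either process is within $\eps L^2$ of it when it occurs, or if another mutation is within $\eps L^2$ in space and time. Faulty mutations have rate $\Ot(\eps(1+\rho))=o(\Lambda)$. Every other mutation is a seed or a \emph{flicker}, whose walls annihilate each other within time $\eps L$ without touching anything else.

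Unshared walls are \emph{discrepancies}, as in Ref.~\cite{Liggett}. The $+$ walls of the game and the $-$ walls of $\zeta$ are positive discrepancies, and the other two kinds are negative. When a discrepancy annihilates one copy of a shared wall, the other copy continues as a discrepancy of the same sign. Discrepancies of opposite signs can cancel in pairs. Let $A$ be the rate of these cancellations, not counting flickers.

A merger of two walls, $j$ of which are shared, removes $2-j$ discrepancies and creates $j+1$. The new ones are negative for a $++$ merger and positive for a $--$ merger. Let $n$ be the rate of mergers counted with weight $j$. The mean number of discrepancies is constant, so
\begin{equation}
n-\tfrac12V-A=o(\Lambda).
\label{balance}
\end{equation}

\emph{Three tools.} The first is the \emph{ray approximation}. Suppose the number of initial walls in each bounded interval is tight. Run PNG from these walls, with the seeds as nucleations. In a bounded window, with probability tending to one, no mutation is faulty, walls stay within $o(1)$ of their rays, and seeds stay away from all other rays. The pairs that annihilate depend only on which rays cross and on their order. So, flickers aside, the game follows PNG until its first merger. The process $\zeta$ follows PNG throughout, because like walls on a common ray are interchangeable.

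The second tool describes the mergers. For a wall $a$ of the game at time $0$, let $\tau_a$ be its remaining lifetime. The points behind $a$ whose paths, of the same type as that of $a$, meet the path of $a$ by time $t$ form an interval. Let $w_t(a)$ be its length. It is independent of the past, and has the law of the maximum up to time $t$ of a symmetric walk with variance $2\delta^2t$. Thus $w_t/(\delta\sqrt t)$ has uniformly exponential tails for $t\ge1$, and for fixed $t$
\begin{equation}
\Ex\,w_t/\delta\to2\sqrt{t/\pi}.
\label{w}
\end{equation}
A merger is \emph{primary} if its rear wall is the younger one and was born at a non-faulty seed at most time $L$ earlier. That time is its \emph{delay}. Let $V_T$ and $n_T$ be the contributions to $V$ and $n$ from primary mergers of delay at most $T$. Let $\rho_{>K}$ be the density of walls older than $K$.

\begin{lemma}\label{mergers}
(a) Up to rate $o(\Lambda)$, primary mergers correspond to the pairs of a seed and a wall $a$ ahead of it such that the path of the like wall born at the seed meets that of $a$ within time $\tau_a\wedge L$. Here $\tau_a$ is computed without that seed. Uniformly in $T\le L$,
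\begin{equation}
V_T=2\,\Ex\sum_{a\in[0,1)}w_{T\wedge\tau_a}(a)+o(\Lambda).
\label{VT}
\end{equation}
(b) $\rho_{>K}\le CK^{-1/4}\Lambda/\delta$ for $1\le K\le L$.

\noindent(c) $n\le n_T+CT^{-1/2}\Lambda+o(\Lambda)$ for fixed $T\ge1$.

\noindent The constant $C$ depends only on $p$.
\end{lemma}

The third tool concerns PNG alone. Say that a configuration $\xi$ has \emph{slope $u$ at scale $M$} if its charge in every interval $I\subset[-9M,9M]$ is within $\theta M$ of $u|I|$.

\begin{lemma}\label{order}
Let $(u,u')$ range over a compact subset of $\{u>u'\}$, and let $\theta>0$ be small enough. With probability tending to one as $M\to\infty$, the nucleations have the following property. Start PNG at any time in $[0,\theta M]$ from any $\xi,\xi'$ with slopes $u,u'$ at scale $M$. Then at time $M$, in $[-4M,4M]$, no initial wall survives, every $-$ wall of $\xi$ is a wall of $\xi'$, and every $+$ wall of $\xi'$ is a wall of $\xi$.
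\end{lemma}

\emph{Step 1: the density is bounded.} By Eq.~(\ref{VT}), $n_T\le C\sqrt T\delta\rho+o(\Lambda)$. Births have bounded rate, so $\rho\le CK+\rho_{>K}$. Equation~(\ref{balance}) gives $V\le2n+o(\Lambda)$. With Lemma~\ref{mergers} we find
\[
\Lambda\le C\sqrt TK\delta+C\big(\sqrt TK^{-1/4}+T^{-1/2}\big)\Lambda+o(\Lambda).
\]
Choosing $T$ and then $K$ large shows that $\Lambda=O(\delta)$. Thus $\rho=O(1)$ and $V=O(\delta)$.

Let $X$ be the number of walls in $[0,1)$. Sorting them by age and origin gives, for $1\le K\le L$,
\begin{equation}
X\le2Y_K+X',\qquad \Ex X'\le\rho_{>K}+KV,
\label{X}
\end{equation}
where $Y_K$ counts the mutations in $[-K-2,K+2]\times[-K,0]$ and is Poisson with mean $O(K^2)$. Hence $X$ is uniformly integrable.

\emph{Step 2: every limit is a mixture of the $\nu_u$.} Pass to a subsequence along which the walls at time $0$ converge in law. The limit is translation invariant with finite density. By the ergodic theorem it has a random charge density $U$, and it has slope $U$ at all large scales.

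Take $M$ large and then $\mu$ small. With probability close to one, the game has slope $U_M$ at scale $M$, where $U_M$ is its mean charge in $[-M,M]$, and it has no merger in the relevant window. Sample two further configurations from $\nu_{U_M\pm\gamma}$, with $\gamma>0$ small, and run all three with the same nucleations. By Lemma~\ref{order} they are ordered at time $M$.

The outer two still have the laws $\nu_{U_M\pm\gamma}$. Their charges in $[-R,R]$ differ by $4\gamma R$ on average, and have bounded second moments when $U_M$ is restricted to a compact set. Being ordered, they coincide there except with probability $4\gamma R$ plus an error that vanishes as $M\to\infty$. The game lies between them and has the same law at times $0$ and $M$. Letting $M\to\infty$ and $\gamma\to0$ identifies the limit as $\Ex\,\nu_U$.

\emph{Step 3: the slope is zero.} View the primary $++$ mergers of delay at most $T$ from the time of their seed, and divide their rate by $\delta$. The width $w_t(a)$ depends only on arrows within $r$ of the ray of $a$. It is therefore asymptotically independent of the initial walls and the later seeds, which determine $\tau_a$ by the ray approximation. By Lemma~\ref{mergers}(a), Eq.~(\ref{w}), and uniform integrability, these mergers converge to the following finite measure. Sample PNG from $\Ex\,\nu_U$, sum over its $+$ walls $a\in[0,1)$, insert a nucleation just behind $a$, and choose the delay $t<T\wedge\tau_a$ with density $2/\sqrt{\pi t}$.

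Under $\nu_u$ the remaining lifetime of a typical $\pm$ wall is exponential with rate $2\rho_\mp$. Given $U=u$, the masses of the $++$ and $--$ mergers are thus
\begin{equation}
m_\pm(u,T)=\rho_\pm\int_0^T\frac{2e^{-2\rho_\mp t}}{\sqrt{\pi t}}\,dt .
\label{m}
\end{equation}
The difference $m_+-m_-$ has the sign of $u$, and its modulus increases with $T$. Also $m_\pm\to\sqrt2\,\rho_\pm^{3/2}$ as $T\to\infty$.

Choose $k$ with $\Pb(U=k)=0$, and consider the $++$ mergers with $U>k$. Take $M$ large and then $\mu$ small. Outside a set of arbitrarily small mass, the following two statements hold.

First, no other merger or faulty mutation occurs within distance $20M$ in space and time. For the past, this follows from $V\to0$ and uniform integrability. For the future, it holds because in the limit all other like rays are distinct, including that of the wall born in the merger.

Second, just after the merger the game and $\zeta$ have slopes $U$ and $k$ at scale $M$. Indeed, the charge that passes a point in time $T$ is bounded by the number of nearby initial walls and seeds. The maximum of this number over $[-9M,9M]$ is $o(M)$ by the ergodic theorem.

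By Lemma~\ref{order} and the ray approximation, $[-4M,4M]$ holds no negative discrepancy at time $M$. The $j+1$ negative discrepancies created by the merger cannot have left this interval, so each has been cancelled. These cancellations belong to no other merger. Such a merger therefore contributes
\[
j-\tfrac12-(j+1)=-\tfrac32
\]
to the left side of Eq.~(\ref{balance}). The same holds for $--$ mergers with $U<k$. Any other merger contributes at most $j-\frac12\le\frac32$. Let $M\to\infty$ and use Lemma~\ref{mergers}(c) to obtain
\begin{multline*}
\limsup\frac{V-V_T}{\delta}+3\,\Ex\big[\mathrm{sgn}(U-k)\,(m_+-m_-)\big]\\
\le CT^{-1/2},
\end{multline*}
where $m_\pm=m_\pm(U,T)$. Both are integrable, since $\Ex\rho_\pm(U)<\infty$.

As $k\to0$ the expectation tends to $\Ex|m_+-m_-|$. This quantity increases with $T$, while the bound tends to zero. Hence $U=0$ almost surely. The same inequality now gives $V/\delta\to2\sqrt2$.

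Every subsequential limit is thus $\nu_0$, and the ray approximation gives convergence of the walls in space and time. By cyclic symmetry, the strategy at the origin is uniform and independent of the walls. This proves (a). Uniform integrability gives $\rho\to2$, and undoing the rescaling gives (b).

For (c), note that $\zeta$ with $k=0$ converges to the same PNG model. By Eq.~(\ref{rev}), $s(x,t)$ and $-s(x,-t)$ then have the same law. A flicker is present at a given time in a bounded interval with probability $o(1)$, so the sets in (\ref{db}) converge to those of $s$. The identity fails because in a short time $t$ the change $i\to i+1$ has probability of order $t$, while its reverse has probability $o(t)$. \hfill$\square$

\subsection{Cyclic games with unequal margins}
In symmetric RPS, mergers are rare because like walls travel in parallel. If the margins differ, a fast wall can overtake a slow one, and nothing in the dynamics reverses this event. Call a cycle of strategies, each beating the one before, \emph{balanced} if all its margins are equal.

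\begin{theorem}\label{fail}
If a game without ties has no unbeaten strategy and no balanced cycle, detailed balance does not emerge. For three strategies without ties, it emerges if and only if one strategy is unbeaten or the three form a balanced cycle.
\end{theorem}
\begin{proof}
The second statement follows from the first, Proposition~\ref{winner}, and Theorem~\ref{main}. For the first, use the units $\mu^{-1/2}$.

We begin by bounding the density of walls. A run of $q$ consecutive walls with one velocity would repeat a strategy and so contain a balanced cycle. There are fewer than $q^2$ velocities. Hence any $q^3$ consecutive walls include two neighbors that approach each other, at a relative speed of at least some $g>0$. Divide the walls in $[0,1]$ into groups of $q^3$. Each full group loses a wall within time $2/g$ with probability $1-o(1)$. Deaths have bounded rate, so the density is bounded.

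Next we show that mergers occur at a rate bounded below. For a small fixed $\ell$, the interval $[-\ell,\ell]$ holds a single strategy $i_0$ with probability at least $\frac12$. Assign to each strategy one that beats it, and iterate to obtain $i_1,i_2,\dots$. This sequence enters a cycle, which is not balanced. So the speeds $u_j=v_{i_ji_{j-1}}$ satisfy $u_{j+1}>u_j$ for a first index $j$.

Place mutations to $i_1,\dots,i_{j+1}$ near the origin at successive short times, each inside the domain of the previous one. The first $j$ right-moving walls do not meet. The last one overtakes the $j$th, and they merge because $i_{j+1}\ne i_{j-1}$. If the times are short enough, all this happens before any influence arrives from outside $[-\ell,\ell]$. With probability bounded below, exactly these mutations occur, in small prescribed boxes, and all survive.

There are thus $c,\lambda_0>0$ such that \emph{isolated} mergers have rate at least $c$. Isolated means that within distance $\lambda_0$ one sees only two walls arriving along their rays and one leaving.

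For $\lambda\ll\lambda_0$ consider the events
\[
F_\pm=\big\{|\mathcal S([-3\lambda,3\lambda],0)|=2,\ |\mathcal S([-\lambda,\lambda],\pm\lambda)|\ge3\big\}.
\]
They are exchanged by time reversal and unaffected by relabeling. An isolated merger with $|x|\le\lambda/4$ and $-3\lambda/4\le t\le-\lambda/2$ implies $F_-$. Hence $\liminf\Pb(F_-)\ge c\lambda^2/8$.

Up to $o(1)$, the event $F_+$ requires a wall in $[-3\lambda,3\lambda]$ at time $0$ and, independently, a mutation in $[-3\lambda,3\lambda]\times[0,\lambda]$. Hence $\limsup\Pb(F_+)\le C\lambda^3$. For small $\lambda$ the two laws in (\ref{db}) stay apart, whatever $\Theta$ is.
\end{proof}

\subsection{Discussion}
For this dynamics, the suggestion of Adami and Hintze is right in the example they had in mind, provided the game is symmetric. The Hamiltonian that emerges is not the total payoff, which vanishes identically in zero-sum RPS. It is the Potts Hamiltonian (\ref{potts}), whose coupling is set by the mutation rate. Mergers, the irreversible events, are rarer than mutations by a factor of order $\mu^{1/4}$. Their only effect on the limit is to select the slope $u=0$.

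The suggestion fails in general. Almost every payoff matrix has no ties and no balanced cycle, and for such a matrix detailed balance emerges only when one strategy takes over. An arbitrarily small fixed change in one margin of RPS is enough to destroy it.

Our results leave several cases open. We have not treated ties, or games with four or more strategies that contain a balanced cycle and no unbeaten strategy. Nor have we treated payoffs summed over both neighbors, or higher dimensions. The Potts and PNG descriptions hold in the limit, and we make no claim that they are exact at positive $\mu$.

\section*{Methods}
We treat $+$ walls, the other case being the mirror image. Rates of events attached to a mutation are computed by the Mecke formula~\cite{LP}: insert a mutation at a fixed point of the stationary process, and multiply the probability of the event by the intensity. The rescaled ring has length at least $1/(2p\eps)$, so wrapping around it is negligible.

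We use two properties of paths. First, during a time $t\in[\eps L,1/\delta]$ a path stays within $\delta\sqrt t\,L^{1/4}$ of its ray, up to negligible probability. For $t\le L$ this is much less than $r$. Second, a right path \emph{shields} the sites on its right. No wall enters that region across the path, and two realizations with the same arrows and mutations that agree there continue to agree. This holds because every arrow that points across the path into the region pushes the path past its target.

\emph{Close walls.} Let $B$ be the density of walls of the game that have another within $10r$. We claim that
\begin{equation}
B=\Ot(\delta^{-3/4}\Lambda).
\label{B}
\end{equation}
It suffices to count neighboring pairs. If their signs are opposite, one of them is born or dies within time $20r$, since otherwise their paths would cross. This contributes $O(r)$.

For two $+$ walls, put $t_*=\delta^{-1/2}$. Suppose the younger was born within the last time $t_*$. If it was born in a merger, the contribution is $O(t_*V)$. If it was born at a mutation, that mutation was within $\Ot(\delta\sqrt{t_*})$ of the older wall, which contributes $\Ot(\delta t_*^{3/2}\rho)$.

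Otherwise both were alive at time $-t_*$. Follow the right paths from all $+$ walls present then. Between our two paths lie two consecutive ones that end at a distance in $(0,10r]$, and different pairs yield different consecutive paths. By the local limit theorem, each consecutive pair does this with probability at most $Cr/(\delta\sqrt{t_*})$. The contribution is $\Ot(\delta^{1/4}\rho)$, which proves Eq.~(\ref{B}).

The \emph{tube} of a point $P$ is the region within $4r$ of its $+$ ray during the following time $L$. Its \emph{intruders} are the walls of the game already on its base, and the other mutations inside it. A fixed point has two or more intruders with probability at most
\begin{equation}
CrB+\Ot(\delta^2(1+\rho))=o(\Lambda).
\label{two}
\end{equation}
The same bound holds if this event is counted once for each wall on the base.

\emph{Proof of Lemma~\ref{mergers}(a).} Let $b$ be the $+$ wall born at a seed $P$. Suppose $b$ makes a primary merger with $a$. Until then $a$ lies to the right of the path of $b$. By shielding, it survives at least that long without $P$, so $(P,a)$ is a pair of the stated kind.

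Conversely, take such a pair. By Eq.~(\ref{two}) we may assume that $P$ is not faulty and that $a$ is its only intruder. By shielding, $a$ survives until the paths meet. No wall lies between $b$ and $a$. The right path started $3r$ behind $P$ keeps away all walls from behind, and the twin of $b$ does not return. So $b$ survives too, and the merger occurs.

Whether a mutation inserted at a site is a seed depends, up to negligible probability, on arrows within $O(L)$ sites. So in every interval of length at least $\delta^{3/2}$ near the origin, the fraction of such sites is $v/p+O(\delta^{1/8})$. The Mecke formula with intensity $2p/v$ now gives Eq.~(\ref{VT}), with an additional error $O(\rho(\delta^{3/2}+r\delta^{1/8}))=o(\Lambda)$.

\emph{Proof of Lemma~\ref{mergers}(b).} By stationarity, the walls with $\tau_a>K$ also have density $\rho_{>K}$. Those with $w_K(a)<\delta K^{1/4}$ have density at most $CK^{-1/4}\rho$. Hence Eq.~(\ref{VT}) gives
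\[
V+o(\Lambda)\ge2\delta K^{1/4}\big(\rho_{>K}-CK^{-1/4}\rho\big).
\]
Since $V+\delta\rho\le\Lambda$, the claim follows.

For part (c) we need to know that walls of $\zeta$ die quickly.

\begin{lemma}\label{life}
Let $1\le\sigma\le L^{1/4}$. Suppose a wall $d$ of $\zeta$ has at most $m=\lfloor\sigma^{1/4}\rfloor+2$ walls of $\zeta$ within distance $2$, and at most $2L^2$ within distance $L/2$. Then it survives for time $\sigma$ with probability at most $Ce^{-\sigma^{1/4}}+\Ot(\delta^2)$.
\end{lemma}
\begin{proof}
We may take $\sigma$ large, and $d$ a $+$ wall at the origin. Use the coordinates $y=x-t$ and $z=x+t$. In the region $|x|,t\le2\sigma$ there are at most $L^2$ mutations, up to negligible probability. At a cost $\Ot(\delta^2)$ we may assume that none is within $\eps L^2$ of a wall of $\zeta$, that no two are within $L^3r$ of each other, and that at most one has $|y|\le r$.

Suppose $d$ survives. The $-$ wall of a seed with $r<y\le2$ and $z\le\sigma+1$ cannot pass $d$. It therefore annihilates some $+$ wall, which we call the victim of the seed. The victim is an initial wall, or comes from a seed with $-r\le y'\le y+r$ and $z'\le z+r$. Distinct seeds have distinct victims.

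Start from a seed with $y\in[\frac12,1]$ and $z\in[1,\sigma]$, and pass repeatedly to the seed of the victim. Neither coordinate ever rises by more than $L^2r$. The chain cannot be a cycle, because its seeds would then be too close together. It ends at an initial wall or at the seed with $|y|\le r$, so there are at most $m+1$ possible ends. If two chains have the same end, one contains the other. Consequently there cannot be $m+2$ starting seeds along which $y$ decreases and $z$ increases, both in steps larger than $L^2r$.

Cut each of the two ranges into $2(m+2)$ equal parts, and pair alternate parts in opposite orders. This gives $m+2$ boxes, each of area at least $c\sqrt\sigma$, one of which contains no seed. That has probability at most $(m+2)e^{-c\sqrt\sigma}+\Ot(\delta^2)$.
\end{proof}

\emph{Proof of Lemma~\ref{mergers}(c).} Let $G_\sigma$ be the event that $\zeta$ has at most $\sigma^{1/4}$ walls in $[-3,4]$ and at most $L^2$ in $[-L,L]$. The product form of its law gives $\Pb(G_\sigma^c)\le Ce^{-\sigma^{1/4}}$. Lemma~\ref{life}, applied at birth, shows that shared walls reaching age $L^{1/4}$ are born at rate $\Ot(\delta^2)=o(\Lambda)$. We discard them, together with all walls born at faulty mutations.

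We first show that the remaining mergers that involve a shared wall and are not primary have rate $o(\Lambda)$. There are two cases.

Suppose the younger wall was born at a seed $P$ and is in front. The older wall is an intruder of $P$. The twin born at $P$ lies between the two and would annihilate one of them, unless there is a second intruder. So Eq.~(\ref{two}) applies.

Suppose instead that the younger wall was born in a $--$ merger at a point $Q$. Then the older wall $d$ is the shared one. Let $P$ be its seed. The point $Q$ is within $r$ of the ray of $d$, at a time when $d$ is alive. If $Q$ is ahead of $d$, shielding shows that the merger at $Q$ also occurs without $P$. The expected number of mergers in a fixed tube is $\Ot(\delta)V=o(\Lambda)$.

If $Q$ is behind $d$, it lies in the strip between $d$ and the right path started $3r$ behind $P$. No wall enters this strip while $d$ lives. We may assume that $P$ has at most one intruder and no other mutation within $10r$. The first merger in the strip must then involve the twin of $d$, which leaves the strip within time $2r$. Its partner must be a $-$ wall that started within $\Ot(\delta\sqrt r)$ of $P$. This has probability $\Ot(\delta^{3/2}\rho)=o(\Lambda)$.

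It remains to bound the primary mergers that involve a shared wall and have delay in $(\sigma,2\sigma]$, where $1\le\sigma\le L^{1/4}$. Insert the seed at distance $y$ behind a wall $a\in[0,1)$. We need $w_{2\sigma}(a)\ge y$, and the copy in $\zeta$ of one of the two walls must survive for time $\sigma$. Note that
\[
\int_0^\infty\Pb(w_{2\sigma}\ge y)^{1/2}\,dy\le C\delta\sqrt\sigma .
\]
Condition on the state at time $0$. On $G_\sigma$ use Lemma~\ref{life} and the Cauchy-Schwarz inequality, and off $G_\sigma$ drop the survival condition. The rate is at most
\[
C\delta\sqrt\sigma\,\Big(\rho\,e^{-\sigma^{1/4}/2}+\Ot(\delta)\rho+\Ex[X;G_\sigma^c]\Big).
\]
Equation~(\ref{X}) with $K=\sigma^4$, together with part (b), gives
\[
\Ex[X;G_\sigma^c]\le C\sigma^8e^{-\sigma^{1/4}/2}+C\sigma^{-1}\Lambda/\delta+\sigma^4V .
\]
The rate is therefore at most $C\sigma^{-1/2}\Lambda$. Summing over $\sigma=T,2T,4T,\dots$ proves (c).

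\emph{Proof of Lemma~\ref{order}.} We use the crossing argument of Ref.~\cite{CP}. Let $\mathcal L(y,x)$ be the largest number of nucleations on a path of speed at most one from $(y,t_0)$ to $(x,M)$, where $t_0$ is the starting time. The PNG height satisfies~\cite{PS}
\[
h(x,M)=\max_y\,[\,h(y,t_0)+\mathcal L(y,x)\,].
\]
The law of large numbers for increasing subsequences~\cite{AD} gives
\[
\mathcal L(y,x)=2\sqrt{(M-t_0)^2-(x-y)^2}+o(M)
\]
in probability. By monotonicity in the endpoints and approximation on a finite grid, this holds uniformly in our window.

For slope $u$ we have $h(y,t_0)=\mathrm{const}-uy+O(\theta M)$. Along any ray the height therefore grows by at least $(\sqrt{4+u^2}-|u|-O(\theta))M>0$, so no initial wall survives. By strict concavity, every maximizer lies at
\[
y=x-\frac{Mu}{\sqrt{4+u^2}},
\]
up to an error that is a small multiple of $M$ when $\theta$ is small.

Since $u>u'$, there is $c>0$ such that for $0<x'-x\le cM$ the maximizing path of $\xi$ to $x'$ starts to the left of the maximizing path of $\xi'$ to $x$. These paths cross. Exchanging their final parts gives
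\[
h(x,M)-h(x',M)\ge h'(x,M)-h'(x',M).
\]
So at time $M$ the charge of $\xi$ is at least that of $\xi'$ in every subinterval of $[-4M,4M]$. Distinct nucleations have distinct rays, and the stated inclusions follow. \hfill$\square$

\end{document}
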